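# A short proof of strong convergence of a regularized gradient projection method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Tianchai's strong convergence theorem (J. Inequal. Appl., 2018) for a regularized viscosity method with a self-adaptive step size, applied to a consistent *split common fixed point problem* in real Hilbert spaces. At a step that fails to contract the distance to the selected solution, the usual recursion becomes an inequality of Browder's type. Along such steps, this one inequality gives boundedness, vanishing residuals and norm convergence. The proof therefore needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences. It applies to directed operators with the usual demiclosedness property and does not use the convexity hypothesis of the original theorem. For viscosity weights $\beta_n\to0$ with $\sum\beta_n=\infty$, it allows regularization parameters $\epsilon_n=o(\beta_n)$. An example shows that $\epsilon_n=O(\beta_n)$ is not enough.

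**MSC:** 47H09; 47H10; 47J25

**Keywords:** Split feasibility problem; Split common fixed point problem; Viscosity approximation; Self-adaptive step size

## 1 Introduction

In what follows, $H$ and $K$ are real Hilbert spaces and $A:H\to K$ is a bounded linear operator with adjoint $A^*$. For nonempty closed convex sets $C\subset H$ and $Q\subset K$, the *split feasibility problem* (SFP) of Censor and Elfving [2] asks for a point of

$$\Gamma:=\{x\in C: Ax\in Q\}.$$

For operators $S:H\to H$ and $T:K\to K$, the *split common fixed point problem* (SCFP) of Censor and Segal [3] asks for a point of

$$\Omega:=\{x\in \operatorname{Fix}(S): Ax\in \operatorname{Fix}(T)\}.$$

The SFP is the case where $S$ and $T$ are the metric projections $P_C$ and $P_Q$.

In [4], Byrne introduced the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad 0<\lambda<2/\|A\|^2.$$

In [5], Xu added a Tikhonov term to obtain norm convergence in infinite dimensions. In [6], López et al. used a step size that requires no knowledge of $\|A\|$. In [7], Tang et al. combined a step size of this kind with Moudafi's viscosity method [8].

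In [1], Tianchai studied a scheme with all three features. Given $x_n$, put

$$r_n=(I-T)Ax_n,\qquad g_n=\tfrac12\|r_n\|^2+\tfrac{\epsilon_n}{2}\|x_n\|^2,\qquad v_n=A^*r_n+\epsilon_nx_n .$$

The last two quantities are written $g_{\epsilon_n}(x_n)$ and $\nabla g_{\epsilon_n}(x_n)$ in [1]. Starting from any $x_0\in H$, the scheme is

$$\begin{cases}
M_n=\|v_n\|^2+\|v_n\|+\rho_ng_n,\qquad \lambda_n=\rho_ng_n/M_n,\\
y_n=x_n-\lambda_nv_n,\\
x_{n+1}=\alpha_nx_n+\beta_nh(x_n)+\gamma_nSy_n,
\end{cases}\tag{1.1}$$

where $\alpha_n+\beta_n+\gamma_n=1$ and $h:H\to H$ is a contraction with constant $\alpha\in(0,1)$. We set $\lambda_n=0$ if $M_n=0$. Tianchai's main result is the following.

**Theorem 1.1** ([1, Theorem 3.1]) *Let $S$ and $T$ be firmly nonexpansive, with $I-S$ and $I-T$ demiclosed at zero. Suppose that $x\mapsto\|(I-T)x\|$ is convex and that $\Omega\ne\emptyset$. Let $\{x_n\}$ be given by (1.1), with $v_n\neq0$, $\rho_n\in[a,b]\subset(0,2)$, $\alpha_n\in[c,d]\subset(0,1)$ and $\beta_n,\gamma_n\in(0,1)$ for all $n$. Suppose that*

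(i) *$0\le\epsilon_n\le\beta_n^{2m}$ for some $m>1$ and all $n$;*

(ii) *$\beta_n\to0$ and $\sum_n\beta_n=\infty$.*

*Then $\{x_n\}$ converges in norm to the point $x^*\in\Omega$ satisfying $x^*=P_\Omega h(x^*)$.*

The proof in [1] first bounds the iterates. It then derives three further estimates, for the residuals, for $\|x_n-Sx_n\|$ and for $\|x_{n+1}-x^*\|$. It treats monotone and nonmonotone distance sequences separately, using the lemmas of Xu [9] and Maingé [10].

Shorter arguments are known for related schemes. Saejung and Yotkaew [11] and He and Yang [12] place the case distinction inside a lemma on real sequences; see also [13, Lemma 2.10] and [14, Lemma 3.1]. The shortest complete argument that we know, and the closest to ours, is the one used by Sulaver [15, Lemmas 2.1, 2.2 and Theorem 4.1]. It avoids the two cases and has four parts:

(a) a recursion for $\|x_n-p\|$, with $p$ a solution, which bounds the iterates;

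(b) a second recursion, for $\|x_n-x^*\|^2$, which retains a residual term;

(c) a scalar lemma, which uses the bound from (a) to control an auxiliary error sequence and then solves a perturbed linear recursion, as in Xu's lemma;

(d) the identification of weak cluster points.

Part (a) assumes that the inner step does not increase the distance to a solution. This can fail in (1.1) when $\epsilon_n>0$, so that part would also need to be adapted.

In this paper, we prove Theorem 1.1 from (b) and (d), replacing (a) and (c) by a substitution and a one-line induction. We show directly that, for a fixed $\kappa>0$ and each $\delta>0$,

$$\|x_{n+1}-x^*\|^2\le\max\big\{\delta,\ (1-\kappa\beta_n)\|x_n-x^*\|^2\big\}\quad\text{for all large } n.$$

At an index where this fails, the failure itself lets us eliminate $\|x_n-x^*\|$ from (b), and the resulting inequality supplies everything that (d) needs. The same proof works under weaker hypotheses, which we use in Theorem 3.1.

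## 2 Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. We use Banach's contraction principle, the weak continuity of $A$, and the fact that bounded sequences in $H$ have weakly convergent subsequences. We also use the basic properties of projections.

**Lemma 2.1** ([16]) *Let $E\subset H$ be nonempty, closed and convex. Then $P_E$ is nonexpansive, and $\langle x-P_Ex,\,w-P_Ex\rangle\le0$ for all $x\in H$ and $w\in E$.*

**Definition 2.2** Let $U$ map a real Hilbert space into itself.

(i) $U$ is *firmly nonexpansive* if $\|Ux-Uy\|^2\le\|x-y\|^2-\|(I-U)x-(I-U)y\|^2$ for all $x,y$.

(ii) $U$ is *directed* if $\operatorname{Fix}(U)\ne\emptyset$ and

$$\|Ux-p\|^2\le\|x-p\|^2-\|x-Ux\|^2\quad\text{for all } x \text{ and all } p\in\operatorname{Fix}(U).\tag{2.1}$$

(iii) $I-U$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$ imply $Uz=z$.

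Taking $y=p$ in (i) shows that a firmly nonexpansive mapping with a fixed point is directed. By expanding the square of $Ux-p=(x-p)-(x-Ux)$, we can rewrite (2.1) as

$$\langle x-Ux,\,x-p\rangle\ge\|x-Ux\|^2.\tag{2.2}$$

Any point $p$ that satisfies (2.2) for every $x$ is fixed by $U$, as one sees by taking $x=p$. The fixed point set of a directed operator is thus defined by continuous affine inequalities in $p$, so it is closed and convex.

## 3 Main result

**Theorem 3.1** *Let $S:H\to H$ and $T:K\to K$ be directed, with $I-S$ and $I-T$ demiclosed at zero, and suppose that $\Omega\neq\emptyset$. Let $h:H\to H$ be a contraction with constant $\alpha\in(0,1)$. Let $\{x_n\}$ be given by (1.1), where $\rho_n\in[a,b]\subset(0,2)$, $\alpha_n,\gamma_n,\epsilon_n\ge0$, $\beta_n>0$ and $\alpha_n+\beta_n+\gamma_n=1$. Suppose that*

(i) *$\epsilon_n/\beta_n\to0$;*

(ii) *$\beta_n\to0$ and $\sum_n\beta_n=\infty$;*

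(iii) *$\liminf_n\gamma_n>0$.*

*Then $\{x_n\}$ converges in norm to the unique point $x^*\in\Omega$ satisfying $x^*=P_\Omega h(x^*)$.*

*Proof* The set $\Omega$ is closed and convex, and the contraction $P_\Omega h$ has a unique fixed point $x^*$. Put

$$e_n=x_n-x^*,\qquad u=h(x^*)-x^*,\qquad \kappa=\tfrac12(1-\alpha^2),$$

$$D_n=(2-b)\lambda_ng_n+\|y_n-Sy_n\|^2\ge0 .$$

The three terms of $M_n$ give, respectively,

$$\lambda_n\|v_n\|^2\le bg_n,\qquad \lambda_n\|v_n\|\le bg_n,\qquad\lambda_n\le1.\tag{3.1}$$

*Step 1: the recursion.* By (2.2) for $T$, we have $\langle r_n,Ae_n\rangle\ge\|r_n\|^2$. Hence

$$2\langle v_n,e_n\rangle=2\langle r_n,Ae_n\rangle+\epsilon_n\big(\|x_n\|^2+\|e_n\|^2-\|x^*\|^2\big)\ge2g_n-\epsilon_n\|x^*\|^2 .$$

Together with (2.1) for $S$ and (3.1), this gives

$$\|Sy_n-x^*\|^2\le\|e_n-\lambda_nv_n\|^2-\|y_n-Sy_n\|^2\le\|e_n\|^2-D_n+\epsilon_n\|x^*\|^2.\tag{3.2}$$

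Now apply the convexity of $\|\cdot\|^2$ to

$$e_{n+1}-\beta_nu=\alpha_ne_n+\beta_n\big(h(x_n)-h(x^*)\big)+\gamma_n(Sy_n-x^*),$$

and discard the term $\beta_n^2\|u\|^2$ on the left. Since $\alpha_n+\alpha^2\beta_n+\gamma_n=1-2\kappa\beta_n\le(1-\kappa\beta_n)^2$, we obtain

$$\|e_{n+1}\|^2+\gamma_nD_n\le(1-\kappa\beta_n)^2\|e_n\|^2+2\beta_n\langle u,e_{n+1}\rangle+\epsilon_n\|x^*\|^2.\tag{3.3}$$

*Step 2: a late step either contracts or ends near $x^*$.* Fix $\delta>0$. We claim that there is an $N$ such that

$$\|e_{n+1}\|^2\le\max\big\{\delta,\ (1-\kappa\beta_n)\|e_n\|^2\big\}\quad\text{for all } n\ge N.\tag{3.4}$$

Suppose instead that the inequality fails for all $n$ in an infinite set $J$. In the rest of this step, all bounds and limits are taken along $J$. Substituting $(1-\kappa\beta_n)\|e_n\|^2<\|e_{n+1}\|^2$ into (3.3) and dividing by $\beta_n$, we get

$$\kappa\|e_{n+1}\|^2+\frac{\gamma_n}{\beta_n}D_n\le2\langle u,e_{n+1}\rangle+\frac{\epsilon_n}{\beta_n}\|x^*\|^2.\tag{3.5}$$

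In particular, $\kappa\|e_{n+1}\|^2\le2\|u\|\|e_{n+1}\|+o(1)$, so $e_{n+1}$ is bounded. The right side of (3.5) is then bounded, and $\gamma_n/\beta_n\to\infty$ forces $D_n\to0$.

We have $\|e_n\|^2\le2\|e_{n+1}\|^2$ because $\kappa\beta_n\le\frac12$, and $\|r_n\|\le\|Ae_n\|$ by (2.1). So $x_n$ and $M_n$ are bounded. Since $\lambda_nM_n=\rho_ng_n$, it follows that

$$a(2-b)g_n^2\le M_nD_n\to0 .$$

Thus both $g_n$ and $D_n$ tend to zero. By their definitions and (3.1),

$$(I-T)Ax_n\to0,\qquad x_n-y_n\to0,\qquad y_n-Sy_n\to0.\tag{3.6}$$

After passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup w$. Then $y_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$, so $w\in\Omega$ by demiclosedness. Also $x_{n+1}\rightharpoonup w$, because

$$x_{n+1}-x_n=\beta_n\big(h(x_n)-x_n\big)+\gamma_n(Sy_n-x_n)\to0 .$$

As $\|e_{n+1}\|^2>\delta$ on $J$, inequality (3.5) and Lemma 2.1 now give

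$$\kappa\delta\le2\langle h(x^*)-x^*,\,w-x^*\rangle\le0 .$$

This contradiction proves (3.4).

*Step 3: iteration.* By (3.4) and induction,

$$\|e_n\|^2\le\max\Big\{\delta,\ \|e_N\|^2\prod_{k=N}^{n-1}(1-\kappa\beta_k)\Big\}\quad\text{for all } n\ge N.$$

The product tends to zero because $\sum_k\beta_k=\infty$. Since $\delta>0$ was arbitrary, $x_n\to x^*$. $\square$

**Corollary 3.2** *Theorem 1.1 holds. It remains true without the convexity of $\|(I-T)x\|$, the condition $v_n\ne0$ and the positive lower bound on $\alpha_n\ge 0$.*

*Proof* The mappings $S$ and $T$ are firmly nonexpansive and have fixed points, so they are directed. Moreover, $\epsilon_n/\beta_n\le\beta_n^{2m-1}\to0$ and $\liminf_n\gamma_n\ge1-d>0$. Hence Theorem 3.1 applies. $\square$

A metric projection $P_E$ is firmly nonexpansive, and $I-P_E$ is demiclosed at zero [16]. This gives the result for the SFP.

**Corollary 3.3** *Suppose that $\Gamma\ne\emptyset$, and let $h$ and the parameters be as in Theorem 3.1. Then the sequence (1.1) with $S=P_C$ and $T=P_Q$ converges in norm to the point $x^*=P_\Gamma h(x^*)$.*

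**Remark 3.4** Several ingredients of the proof come from earlier work.

- Estimate (3.2) is the computation in [1, (3.1)–(3.2)], with the term $\|y_n-Sy_n\|^2$ retained. The passage to (3.3) is standard; compare [15, Lemma 2.1].
- Maingé [10] singled out the indices at which the distance increases. At those indices one absorbs $\|e_n\|^2$ into the left side, as in [13, Lemma 2.10].
- The residual is divided by the viscosity weight in [15, Lemma 2.2]. That device is older, and we recall it from work such as [17].
- Inequality (3.5) is an analogue of $(1-\alpha)\|z_t-x^*\|^2\le\langle u,z_t-x^*\rangle$. This is the usual estimate for the viscosity form $z_t=th(z_t)+(1-t)Uz_t$ of Browder's implicit scheme, with $U$ nonexpansive [8, 18, 19].

Our simplification is to test the steps against the factor $1-\kappa\beta_n$ instead of Maingé's factor $1$. This divides the available contraction $2\kappa\beta_n$ into two halves. One half drives the product in Step 3 to zero, so no monotone case is left to treat. The other half produces the quadratic term in (3.5), which bounds the iterates at the only indices where a bound is needed.

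## 4 Applications

The proof also covers the version of the method in which $C$ and $Q$ are replaced by half-spaces [1, Theorem 4.1]. We make two assumptions.

(H1) $C=\{x\in H:\varphi(x)\le0\}$ and $Q=\{y\in K:\psi(y)\le0\}$, where $\varphi$ and $\psi$ are real-valued convex functions.

(H2) The subdifferentials $\partial\varphi$ and $\partial\psi$ are nonempty at every point and bounded on bounded sets.

The proof in [1] also uses bounded subgradients. We state this as a hypothesis because it is not automatic in infinite dimensions.

**Theorem 4.1** *Assume (H1), (H2) and $\Gamma\neq\emptyset$, and let $h$ and the parameters be as in Theorem 3.1. At step $n$, choose $\xi_n\in\partial\varphi(x_n)$ and $\eta_n\in\partial\psi(Ax_n)$, put*

$$C_n=\{x\in H:\varphi(x_n)+\langle\xi_n,x-x_n\rangle\le0\},$$

$$Q_n=\{y\in K:\psi(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$

*and compute $x_{n+1}$ from (1.1) with $P_{C_n}$ and $P_{Q_n}$ in place of $S$ and $T$. Then $\{x_n\}$ converges in norm to the point $x^*=P_\Gamma h(x^*)$.*

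*Proof* The functions $\varphi$ and $\psi$ have a subgradient at every point, so they are weakly lower semicontinuous. Hence the convex set $\Gamma$ is closed, and $x^*$ is well defined. The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. Thus $P_{C_n}$ and $P_{Q_n}$ are directed operators that fix $x^*$ and $Ax^*$, respectively.

The proof of Theorem 3.1 therefore applies with $\Gamma$ in place of $\Omega$, except for its single use of demiclosedness. At that point, (3.6) and (H2) give, along $J$,

$$\varphi(x_n)\le\langle\xi_n,\,x_n-P_{C_n}y_n\rangle\to0,\qquad \psi(Ax_n)\le\langle\eta_n,\,(I-P_{Q_n})Ax_n\rangle\to0 .$$

By weak lower semicontinuity, $\varphi(w)\le0$ and $\psi(Aw)\le0$. So $w\in\Gamma$, as required. $\square$

## 5 An example

Condition (i) of Theorem 3.1 cannot be weakened to boundedness of $\epsilon_n/\beta_n$.

**Example 5.1** Take $H=K=\mathbb R$, $A=S=T=I$ and $h\equiv1$, so that $\Omega=\mathbb R$ and $x^*=1$. Let

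$$\rho_n=1,\qquad\alpha_n=\tfrac12,\qquad\epsilon_n=\beta_n=\tfrac1{n+3},\qquad\gamma_n=\tfrac12-\beta_n .$$

Every hypothesis of Theorem 3.1 other than (i) holds. If $x_n\to1$, then

$$\lambda_n=\frac{|x_n|}{2\epsilon_n|x_n|+2+|x_n|}\to\frac13,\qquad \frac{x_{n+1}-x_n}{\beta_n}=1-x_n-\gamma_n\lambda_nx_n\to-\frac16 .$$

Since $\sum_n\beta_n=\infty$, this forces $x_n\to-\infty$, a contradiction. Hence $\{x_n\}$ does not converge to $x^*$ for any starting point.

## 6 Conclusion

Tianchai's theorem follows from the single recursion (3.3), examined only at the steps that fail to contract. At those steps it becomes (3.5), which replaces both the preliminary boundedness argument and the lemmas on real sequences. Under the parameter conditions of Theorem 3.1, the argument covers consistent problems for directed operators with the demiclosedness property. It also covers the half-space relaxation of the SFP when subgradients exist and are bounded on bounded sets.
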